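# Offline Meta Reinforcement Learning with Filtered Online Adaptation: Limits on Removing Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline meta-reinforcement learning (meta-RL), task-dependent behavior policies make the rewards and transitions in the dataset differ from those met during online adaptation. Wang et al. (2023) proposed to remove this shift by filtering adaptation episodes. We study how much of it any filter can remove. An agent plays $N$ episodes and keeps $K$, in tabular tasks with horizon $H$, $S$ states in total, $A$ actions, and at most $B$ outcomes per state-action pair. When $S\ge 3H$ and $H\gtrsim\log^2(NS)$, we construct a task distribution on which every agent retains a total-variation shift of $\widetilde\Omega(\min\{1,KSA\min(B,H)/N\})$. The bound holds even if the agent knows the joint distribution of tasks and behavior policies. For such agents we match it up to logarithms when $B\le H$ or $K$ is bounded. For $B\le H$, Thompson sampling followed by a choice between two candidate contexts suffices. In the worst case, the shift is $\Omega(N^{-1/2})$ without filtering. For filters built from offline data alone, it can stay close to one for every $N$.

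## 1 Introduction

An agent that has studied records of many related tasks should need little experience to handle a new one. Offline meta-RL pursues this goal with datasets in which each task has its own behavior policy. Methods such as FOCAL (Li et al., 2021) and MACAW (Mitchell et al., 2021) then adapt from a *context*, a few episodes collected in the new task by its behavior policy. At deployment that policy is usually unavailable, and the agent must collect the context itself.

Wang et al. (2023) identified the resulting *transition-reward distribution shift*: the same action has different consequences offline and online, because the data collector knew the task. Their Theorem 2 asserts that the two distributions match once out-of-distribution episodes are filtered out. Their Theorem 3 asserts that some task hypothesis generates in-distribution episodes. Neither bounds the number of online episodes needed. Their algorithm, IDAQ, filters with an uncertainty quantification, and they ask for a more accurate one.

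A small example shows why filtering is attractive. Two slot machines have almost equal payout rates, and the data collector always plays the better one. An agent needs many trials to find that machine. Yet it can reproduce an offline episode exactly in two trials, by playing each machine once and keeping a suitably chosen result. Filtering can therefore remove the shift without identifying the task.

We show that this shortcut disappears at longer horizons. Our findings are as follows.

- **(i)** If $S\ge3H$ and $H\gtrsim\log^2(NS)$, every filter leaves a worst-case shift of $\widetilde\Omega(\min\{1,KSA\min(B,H)/N\})$ (Theorem 1).
- **(ii)** An agent that knows the distribution of tasks and behavior policies attains this rate up to logarithms, provided $B\le H$ or $K$ is bounded (Theorems 2 and 3).
- **(iii)** The rate is lost if the agent does not filter, does not learn from rejected episodes, or has only offline data (Proposition 2).

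Our main contribution is thus the exchange rate between online and offline episodes. In the range above, with $B\le H$, a shift of $\varepsilon$ costs $\widetilde\Theta(SAB/\varepsilon)$ online episodes *for each episode kept*. Here $SAB$ is the size of a task's entire outcome table.

## 2 Notations and Preliminaries

Proofs are deferred to Appendix A. The letter $C$ denotes universal constants, and tildes hide powers of $\log(NAB)$.

### 2.1 Standard Meta-RL

We use the tabular model of Wang et al. (2023). Tasks share a fixed initial state, $A\ge2$ actions, a finite reward space, and a state space divided into $H$ disjoint layers. The number $S$ counts the states in all layers.

A task $\kappa$ assigns to each pair $x=(s,a)$ a distribution $\kappa_x$ over *outcomes* $o=(r,s')$. The tasks have *branching number* $B\ge2$ if, for each $x$, one set of at most $B$ outcomes supports $\kappa_x$ in every task. Write $P_\kappa^\mu$ for the law of an episode of policy $\mu$ in $\kappa$.

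### 2.2 Offline Meta-RL

A distribution $p$ generates a task $\kappa$ together with a Markov behavior policy $\mu$. An offline context consists of $K$ episodes from one such pair. Its law is
$$Q=\mathbb E_{(\kappa,\mu)\sim p}\big[(P_\kappa^\mu)^{\otimes K}\big].$$

Let $h$ be a history within a context. A meta-policy $\pi$ is *batch-constrained* if $\pi(a|h)=0$ whenever $Q(a|h)=0$. Let $Q^\pi$ be the law obtained by drawing actions from $\pi$ and outcomes from $Q(o|h,a)$. This is what unlimited offline data predicts for $\pi$. The choice $\pi(a|h)=Q(a|h)$ gives $Q^\pi=Q$.

### 2.3 Online Adaptation with a Filter

An *adaptation procedure* plays at most $N\ge K$ episodes in a task drawn from $p$. It then outputs $K$ of them, in any order. Its actions and its selection may be randomized and may depend on everything observed so far. This covers every exploration rule, uncertainty quantification and threshold. We write $P$ for the law of the output, averaged over the task.

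## 3 Theory: The Cost of Removing Transition-Reward Distribution Shift

We first measure the shift, then bound it from below for all procedures, and finally examine three restricted classes of procedures.

### 3.1 Measuring the Shift

**Definition 1 (Residual Shift).** The residual shift of a procedure is
$$\mathrm{Shift}(P)=\min_{\pi\text{ batch-constrained}}\mathrm{TV}(P,Q^\pi).$$

The residual shift vanishes exactly when $P$ stays in the support of $Q$ and $P(o|h,a)=Q(o|h,a)$ at every reachable $(h,a)$. It is a quantitative form of Definition 1 of Wang et al. (2023), with histories in place of hyper-states. Minimizing over $\pi$ forgives any reweighting of the actions in the dataset. Our upper bounds control the larger quantity $\mathrm{TV}(P,Q)$.

**Proposition 1.** *If $N\ge KA^S$, a procedure that knows $p$ can achieve $P=Q$.*

Exact matching is therefore possible in principle, and in a bandit it takes only $KA$ episodes.

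### 3.2 A Lower Bound for Every Filter

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following holds. Let $S\ge3H$ and $H\ge C_0\log^2(NS)$, and put $L=20\lceil\log_2(4N)\rceil$. There is a distribution $p$, with branching number $B$ and deterministic behavior policies, on which every procedure, even one that knows $p$, has*
$$\mathrm{Shift}(P)\ \ge\ c_0\min\left\{1,\ \frac{KSA}{NL}\,\min\Big(B,\frac HL\Big)\right\}.$$

In particular, take $S=3H$ with $H$ large. A budget that guarantees exact matching for every $p$ must then be at least $e^{\Omega(\sqrt H)}$.

To prove the theorem, we place a sequence of $L$ *rooms* behind a rare transition. In each room the agent first spells a codeword with its actions. It then pulls one of about $SA/L$ arms, which reveals a random coordinate of that arm's hidden word. One marked arm holds a codeword, and the others hold words far from every codeword. The behavior policy spells the marked arm's word, so offline the revealed coordinate always agrees with the spelling.

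Each part of the construction has a separate role:

- A coset code makes the marked arm indistinguishable from the others until it has been pulled about $\min(B,H/L)$ times.
- Using $L$ rooms makes agreement by luck so unlikely that selecting among $N$ episodes does not help.
- Entering the rooms with probability $q$ leaves the agent about $qN$ attempts, while an offline context shows a success with probability about $\min\{1,qK\}$.

### 3.3 Three Ingredients Matter for Online Adaptation

**Proposition 2.**

*(i) Filtering. For each $N$ there is a $p$ with $H=1$ and $A=B=2$ such that the following holds. A procedure that decides whether to keep each episode before playing it, and lists kept episodes chronologically, has shift at least $1/(12\sqrt N)$.*

*(ii) Learning from rejected episodes. There is a $p$ with $S=H$ and $B=2$ such that the following holds. If episodes outside the offline support influence later episodes only through the fact of their rejection, the shift is at least $1-NA^{-H}$.*

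*(iii) Information beyond the offline data. For $H=1$ and $B=A^2$, there is a family of distributions $p$ that all induce the same law of $(\mu,P_\kappa^\mu)$. Every procedure, for any $N$ and $K$, has shift at least $1-2/A$ on some member of the family.*

Part (ii) applies to IDAQ run with an exact in-distribution test. In part (iii), even unlimited offline data is identical across the family. Thus no uncertainty quantification trained on offline data alone can guarantee a distribution match for general behavior policies.

## 4 TS2: Thompson Sampling with a Two-Choice Filter

We now show that Theorem 1 is nearly tight. In view of Proposition 2, our procedures know $p$, learn from out-of-distribution episodes, and filter.

### 4.1 Online Adaptation Framework

**The learning stage** runs Thompson sampling over behavior policies. The posterior multiplies $p$ by $\kappa_x(o)$ for each observed step. The agent's own actions are not treated as evidence about $\mu$.

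**The selection stage** generates two candidate contexts. With $(\kappa',\mu')$ and $\kappa$ drawn independently from the current posterior, define
$$Q_n=\mathbb E\big[(P_{\kappa'}^{\mu'})^{\otimes K}\big],\qquad \bar P_n=\mathbb E\big[(P_{\kappa}^{\mu'})^{\otimes K}\big].$$
These are the predicted laws of an offline context and of a candidate. Let $\phi$ be $Q_n/\bar P_n-1$ clipped to $[-\frac12,\frac12]$, with $\phi=0$ where $\bar P_n=0$.

> **Algorithm 1: TS2**
>
> 1. Draw $n$ uniformly from $\{1,\dots,N-2K+1\}$.
> 2. For $n-1$ episodes, sample a behavior policy from the posterior, play it, and update the posterior.
> 3. Sample two behavior policies independently from the resulting posterior. Play each for $K$ episodes, obtaining contexts $X$ and $Y$.
> 4. Output $X$ with probability $\frac12(1+\phi(X)-\phi(Y))$, and otherwise output $Y$.

**Theorem 2.** *For every known $p$ with branching number $B$ and every $N\ge2K$, TS2 satisfies*
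$$\mathrm{TV}(P,Q)\le C\,\frac{KSAB\log^2(2N)}{N}.$$

After the learning stage, a candidate is within average squared Hellinger distance $\eta=\widetilde O(KSAB/N)$ of its target. This alone bounds total variation by $\sqrt\eta$. The choice between two candidates cancels the first-order error and leaves $O(\eta)$, even though their common law depends on the unknown task.

### 4.2 Large Branching Numbers

When $B$ exceeds $H$, one episode can be matched without learning the outcome distributions.

**Theorem 3.** *For every known $p$ with branching number $B$, some procedure satisfies*
$$\mathrm{TV}(P,Q)\le C\,\frac{K^3SAH\log^2(NAB)}{N}.$$

Theorems 1–3 together give the following.

**Corollary 1.** *Assume the conditions of Theorem 1, and either $B\le H$ or $K=O(1)$. With the infimum taken over procedures that know $p$,*
$$\sup_p\,\inf\ \mathrm{Shift}(P)=\widetilde\Theta\left(\min\Big\{1,\frac{KSA\min(B,H)}{N}\Big\}\right).$$

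## 5 Related Work

Offline meta-RL methods often obtain usable contexts from extra information. Examples are offline episodes of the test task (Li et al., 2021; Mitchell et al., 2021), reward relabeling (Dorfman et al., 2021), and unsupervised online data (Pong et al., 2022). Wang et al. (2023) introduced the filtering approach and are the closest predecessor. The shift is a form of the confounding described by Ortega et al. (2021), and Proposition 2(iii) is related in spirit to the MDP ambiguity of Dorfman et al. We know of no earlier rate for the shift that remains after filtering.

Block and Polyanskiy (2023) characterize how well one of $n$ independent samples from a known source can imitate a target. Their results include a $\widetilde O(\chi^2/n)$ bound. Dwivedi et al. (2019) realize any density close to uniform by choosing between two uniform samples. Our Lemma 2 builds on that two-choice idea. It allows an unknown random source and needs only an average Hellinger bound. Theorem 1 must also handle an agent that controls the source adaptively.

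Several objectives are known to cost more than a single expected return. They include reward-free exploration (Jin et al., 2020), multi-reward learning (Chen and Zhang, 2026), and max@$k$ learning (Poiani et al., 2026). In the last of these, rare events also produce a factor equal to the number of rollouts. These works bound the cost of returning a near-optimal policy, which scales as $\varepsilon^{-2}$. A filter chooses episodes after seeing them, and its cost scales as $\varepsilon^{-1}$. Chatterji et al. (2021) and Lin and Zhang (2024) study non-Markovian rewards, which appear as test functions in our proof of Theorem 3.

We borrow several tools. Trees of arms are standard in lower bounds (Domingues et al., 2021), and hiding a coset from partial observations is due to Ozarow and Wyner (1984). The analysis of Thompson sampling follows Osband et al. (2013). Lemma 3 is a version of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). The doubling batches and the union bound over profiles in Appendix A.6 come from Zhang et al. (2024).

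## 6 Conclusion

This paper bounds how far filtering can reduce transition-reward distribution shift. Under the conditions of Corollary 1, the optimal residual shift is $\widetilde\Theta(\min\{1,KSA\min(B,H)/N\})$. The results concern the law of the context, not the return of a policy adapted from it, and we make no claim of computational efficiency. One case remains open: for $B\gg H$ and growing $K$, our bounds differ by a factor of up to $\min(K^2,B/H)$, apart from logarithms.

## References

- Block, A. and Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
- Chatterji, N., Pacchiano, A., Bartlett, P., and Jordan, M. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
- Chen, Z. and Zhang, Z. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
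- Domingues, O., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Dorfman, R., Shenfeld, I., and Tamar, A. Offline meta reinforcement learning: Identifiability challenges and effective data collection strategies. NeurIPS, 2021.
- Dwivedi, R., Feldheim, O., Gurel-Gurevich, O., and Ramdas, A. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 2019.
- Foster, D., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. ICML, 2020.
- Li, L., Yang, R., and Luo, D. FOCAL: Efficient fully-offline meta-reinforcement learning via distance metric learning and behavior regularization. ICLR, 2021.
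- Lin, X. and Zhang, X. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
- Mitchell, E., Rafailov, R., Peng, X. B., Levine, S., and Finn, C. Offline meta-reinforcement learning with advantage weighting. ICML, 2021.
- Ortega, P. et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.
- Osband, I., Russo, D., and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- Ozarow, L. and Wyner, A. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.
- Poiani, R., Bernasconi, M., and Celli, A. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.
- Pong, V., Nair, A., Smith, L., Huang, C., and Levine, S. Offline meta-reinforcement learning with online self-supervision. ICML, 2022.
- Wang, J., Zhang, J., Jiang, H., Zhang, J., Wang, L., and Zhang, C. Offline meta reinforcement learning with in-distribution online adaptation. ICML, 2023.
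- Zhang, Z., Chen, Y., Lee, J., and Du, S. Settling the sample complexity of online reinforcement learning. COLT, 2024.

## A Theory

### A.1 Background

Write $\mathsf d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. We use these standard facts:

- $\mathsf d$ is a metric, and $\mathsf d^2$ is jointly convex.
- $\mathsf d^2\le\min\{2,\mathrm{KL}\}$, and $\mathsf d^2(P^{\otimes K},Q^{\otimes K})\le K\,\mathsf d^2(P,Q)$.
- For $\alpha\le\frac12$, we have $\sum_{i\le\alpha b}\binom bi\le2^{\mathrm{Ent}(\alpha)b}$, where $\mathrm{Ent}$ is the binary entropy.

The method of types (Cover and Thomas, 2006, Theorem 11.2.1) bounds $\Pr[\mathrm{KL}(\hat\nu\|\nu)>u]$ by $(k+1)^Be^{-ku}$, where $\hat\nu$ is the empirical law of $k$ samples from a law $\nu$ on $B$ points. Hence
$$\Pr[\mathsf d^2(\hat\nu,\nu)>\beta/k]\le(k+1)^Be^{-\beta}.\tag{1}$$

Lemmas 1–4 are stated and proved in Appendix A.7.

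### A.2 Main Results in Section 3.1

**Proof of Proposition 1.** Play each of the $A^S$ deterministic Markov policies $K$ times. An episode visits each state at most once, so $\mu$ acts as a mixture of these policies.

An agent that knew $\mu$ could draw $\sigma_1,\dots,\sigma_K$ independently from this mixture and keep the $j$th run of $\sigma_j$ for each $j$. Its output would have law $Q$. Now replace $\mu$ by a sample from its posterior given all runs. The joint law with the runs is unchanged, and so is the output law. ∎

### A.3 Main Results in Section 3.2

**Proof of Theorem 1.** For $C_0$ large enough, the hypotheses imply $H\ge2L\log_2S$ and $SA\ge512L^2$. Also $L\ge40$. Let $w$ be the largest power of two not exceeding $S/(4L)$, and set
$$b=\Big\lfloor\tfrac12\min\big(B,\tfrac HL\big)\Big\rfloor,\quad t=\Big\lfloor\frac b{100}\Big\rfloor,\quad m=wA,\quad M=\frac{m(t+1)}{256},\quad q=\min\Big\{1,\frac M{6N}\Big\}.$$
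Then $b\ge1$, $m\ge SA/(8L)$, and $M\ge L/4\ge10$. Take the code $\mathcal C\subseteq\mathbb F_2^b$ and the word $z$ from Lemma 1.

**The tasks.** At the initial state, every action leads to room 1 with probability $q$. Otherwise it leads to an idle chain, which has one state in each later layer.

Each of the $L$ rooms begins with a corridor of $b$ states, in which all actions move forward. Next comes a complete binary tree with $w$ leaves, in which action 0 goes left and all other actions go right. The $m$ leaf-action pairs are the room's *arms*. Every arm leads to the next room, and the last room leads to the idle chain.

The rooms end within $1+L(b+\log_2w+1)\le H/2+L\log_2S\le H$ steps. The number of states is at most $H+Lb+2Lw\le 3H/2+S/2\le S$. Pad with unreachable states.

Independently in each room, mark a uniformly random arm. Give each arm an independent word $\omega$, uniform in $\mathcal C$ if the arm is marked and uniform in $z+\mathcal C$ otherwise. Pulling an arm draws a fresh uniform $i\in\{1,\dots,b\}$ and gives a reward encoding $(i,\omega_i)$. This uses $2b\le B$ reward values in $(0,1]$. All other rewards are zero. At each pair either the reward or the next state is deterministic, so the two are independent.

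In each room, the behavior policy spells the marked arm's word along the corridor, using actions 0 and 1. It then pulls the marked arm. Elsewhere it plays action 0.

Call an episode *valid* if it enters the rooms and, in each room, spells some $c\in\mathcal C$ and receives a pair $(i,y)$ with $y=c_i$. Let $\mathcal E$ be the set of contexts that contain a valid episode.

**Offline probability.** For batch-constrained $\pi$, the support of $Q^\pi$ lies in that of $Q$, where every entering episode is valid. Each episode enters with conditional probability $q$, whatever the history and action. Therefore
$$Q^\pi(\mathcal E)=1-(1-q)^K\ge\tfrac12\min\{1,qK\}.\tag{2}$$

**Online probability.** We bound the probability that *any* played episode is valid. An arm becomes *tested* at its $(t+1)$st pull. A room is *open* once its marked arm is tested.

Given the marks, the probability of a transcript factors. One factor does not depend on the marks. There is one further factor per arm, the probability that its word agrees with its observed coordinates. By Lemma 1(i):

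$(*)$ The factor of an untested arm is the same whether its word is drawn from $\mathcal C$ or from $z+\mathcal C$.

If some played episode is valid, one of the following three events occurs.

*Event 1: more than $M$ episodes enter.* The expected number is at most $M/6$. By the Chernoff bound, this event has probability at most $(e/6)^M\le2^{-L/10}$.

*Event 2: at most $M$ episodes enter, and at least $L/20$ rooms open.* During the first $\lfloor M\rfloor$ entering episodes, each room has at most $M/(t+1)=m/256$ tests.

Just before such a test, condition on the transcript and on which previously tested arms are marked. By $(*)$, the marked arm of an unopened room is uniform among its untested arms. So the test opens a room with conditional probability at most $256/(255m)$.

There are at most $Lm/256$ such tests. A union bound over sets of $L/20$ tests, using $\binom nk\le(en/k)^k$, bounds the probability by
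$$(20e/255)^{L/20}\le2^{-L/10}.$$

*Event 3: fewer than $L/20$ rooms open, and some episode is valid.* Fix a set $\Lambda$ of fewer than $L/20$ rooms. Consider a modified distribution in which the marked arms outside $\Lambda$ also draw their words from $z+\mathcal C$. By $(*)$, the event "the set of open rooms is $\Lambda$ and some episode is valid" has the same probability under both distributions.

Under the modified distribution, every word in a room outside $\Lambda$ differs from every codeword in at least $b/4$ coordinates. The coordinate $i$ is drawn after the spelling and the arm are chosen. An episode therefore passes each such room with conditional probability at most $3/4$. Summing over episodes and over $\Lambda$, Event 3 has probability at most
$$2^{\mathrm{Ent}(1/20)L}\cdot N\,(3/4)^{0.95L}\le N\,2^{(0.287-0.394)L}\le N\,2^{-L/10}.$$

**Conclusion.** Since $2^{L/10}\ge16N^2$, the three bounds give
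$$P(\mathcal E)\le(N+2)2^{-L/10}\le\frac1{4N}.$$
Since $q\ge1/N$, comparison with (2) gives
$$\mathrm{Shift}(P)\ge\tfrac14\min\{1,qK\}=\tfrac14\min\Big\{1,\frac{KM}{6N}\Big\}.$$
Finally, substitute $m\ge SA/(8L)$ and $t+1\ge b/100\ge\min(B,H/L)/400$ into $M$. ∎

### A.4 Main Results in Section 3.3

**Proof of Proposition 2. Part (i).** Let $\gamma=1/(6\sqrt N)$. Two arms give Bernoulli rewards with means $\frac12\pm\gamma$, in uniformly random order. The behavior policy plays the better arm, so the first reward has mean $\frac12+\gamma$ under every $Q^\pi$.

The arm of the first kept episode is chosen after fewer than $N$ pulls. The KL divergence between the transcripts in the two tasks is at most $16\gamma^2N=4/9$. By Pinsker's inequality, their total variation distance is below $\frac12$. The chosen arm is thus the worse one with probability at least $\frac14$. Its reward is fresh, so it has mean at most $\frac12+\frac\gamma2$. The shift is at least $\gamma/2$.

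**Part (ii).** Take a chain of $H$ states and a uniformly random secret sequence of $H$ actions. A step has reward 1 if it uses the secret action, and 0 otherwise. The behavior policy plays the secret. An episode is then in the offline support exactly when all its rewards are 1.

Fix the procedure's internal randomness. Until the first in-support episode, episode $n$ follows a fixed deterministic policy. That policy earns all ones for exactly one secret. Hence an in-support episode occurs with probability at most $NA^{-H}$.

**Part (iii).** Use $A^2$ reward values. For a set $F$ of $A-1$ values, define $p_F$ as follows. Draw an action $a^*$ and a value $r^*$ uniformly and independently. The behavior policy plays $a^*$, whose deterministic reward is $r^*$. The other actions have the elements of $F$ as deterministic rewards, in uniformly random order.

The law of $(\mu,P_\kappa^\mu)$ does not depend on $F$. Under every $Q^\pi$ the first reward is uniform, so it lies outside $F$ with probability at least $1-1/A$.

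Now draw $F$ uniformly. The first output reward lies outside $F$ only if $r^*\notin F$ and the first output action is $a^*$. Given $r^*\notin F$, the reward table is a uniformly random injection, independent of $a^*$. The event therefore has probability at most $1/A$ on average over $F$, and hence for some $F$. ∎

### A.5 Main Results in Section 4.1

**Proof of Theorem 2.** We may assume $N\ge\max\{4K,SA\}$, since the bound is otherwise trivial. Put $T=N-2K+1\ge N/2$. Imagine running the learning stage for $T$ episodes. Let $\mathcal H_n$ denote the first $n-1$ episodes, and let $(\kappa_n,\mu_n)$ be the posterior sample for episode $n$.

Given $\mathcal H_n$ and the true task $\kappa$, the two candidates are independent with common law
$$P_{\kappa,n}=\mathbb E_{\mu_n}\big[(P_\kappa^{\mu_n})^{\otimes K}\big].$$
The posterior mean of $P_{\kappa,n}$ is $\bar P_n$. Joint convexity and tensorization give
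$$\mathsf d^2(P_{\kappa,n},Q_n)\le K\,\mathbb E_{(\kappa_n,\mu_n)}\,\mathsf d^2(P_\kappa^{\mu_n},P_{\kappa_n}^{\mu_n}).$$
Apply Lemma 2 conditionally on $\mathcal H_n$. Since $\mathbb EQ_n=Q$, convexity of total variation yields
$$\mathrm{TV}(P,Q)\le\frac{9K}T\sum_{n=1}^T\mathbb E\,\mathsf d^2(P_\kappa^{\mu_n},P_{\kappa_n}^{\mu_n}).\tag{3}$$

Let $k_n(x)$ count the visits to $x$ in $\mathcal H_n$, and put $\beta=B\ln(N+1)+\ln(SAN^2)$. Call a task *plausible* at time $n$ if, at every visited $x$, its outcome law is within $\mathsf d^2$-distance $\beta/k_n(x)$ of the empirical law.

By (1) and a union bound over pairs and counts, $\kappa$ is plausible with probability at least $1-1/N$. The same holds for $\kappa_n$, because $(\kappa_n,\mathcal H_n)$ and $(\kappa,\mathcal H_n)$ have the same law. When both are plausible, every $x$ satisfies
$$\mathsf d^2(\kappa_x,\kappa_{n,x})\le\frac{4\beta}{\max\{1,k_n(x)\}}.$$

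Episode $n$ has law $P_\kappa^{\mu_n}$. By Lemma 3, the sum in (3) is at most
$$4+16\beta\;\mathbb E\sum_{n=1}^T\sum_x\frac{\mathbf 1[\text{episode }n\text{ visits }x]}{\max\{1,k_n(x)\}}\ \le\ 4+16\beta SA(2+\ln N).$$
Since $\beta\le(B+3)\ln(N+1)$, the theorem follows. ∎

### A.6 Main Results in Section 4.2

**Proof of Theorem 3.** A block of $K$ episodes is one episode of a task with $KS$ states and horizon $KH$. There are $\lfloor N/K\rfloor\ge N/(2K)$ such blocks. It therefore suffices to treat $K=1$, and we may assume $N\ge4$.

**Step 1: duality.** The attainable laws $P$ form the convex hull of the laws of finitely many deterministic procedures. By the minimax theorem,
$$\min_P\mathrm{TV}(P,Q)=\max_f\min_P(\mathbb E_Qf-\mathbb E_Pf),$$
where $f$ ranges over functions from episodes to $[0,1]$.

Fix $f$ and let $g=(3+f)/4\in[\frac34,1]$. For a task $\kappa$, let $v$ be the largest expectation of $g$ under a history-dependent policy. Since $\mathbb E_Qg\le\mathbb E_pv$, it suffices to give one procedure whose output has expected $g$ at least $v-CSAH\log^2(NAB)/N$ in every task. Fix $\kappa$ from now on.

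**Step 2: the better of two episodes.** Let $g_1,g_2$ be the scores of two independent episodes of one policy, with mean $\bar g\le v$ and variance $\sigma^2$. Since $|g_1-g_2|\ge4(g_1-g_2)^2$,
$$\mathbb E\max(g_1,g_2)=\bar g+\tfrac12\mathbb E|g_1-g_2|\ge\bar g+4\sigma^2.$$
Taylor's theorem gives $\mathbb Eg_1^4\le\bar g^4+6\sigma^2$. Also $v^4-\bar g^4\ge\frac32(v-\bar g)$, because $\bar g\ge\frac34$. Combining these,
$$v-\mathbb E\max(g_1,g_2)\le\tfrac23\,(v^4-\mathbb Eg_1^4).\tag{4}$$

Put $T=N-2$. We will choose policies $\pi_1,\dots,\pi_T$ adaptively so that their episodes $\tau_n$ satisfy
$$\sum_{n=1}^T\big(v^4-\mathbb E\,g(\tau_n)^4\big)\le CSAH\log^2(NAB).\tag{5}$$
The procedure then replays a uniformly chosen $\pi_n$ twice and keeps the episode with the larger score. By (4), it remains to prove (5).

**Step 3: the policies.** Let $J=\lfloor\log_2T\rfloor$. For each $x$ and each $j=0,\dots,J$, draw in advance a *batch* $(x,j)$ of $2^j$ independent outcomes from $\kappa_x$. Successive visits to $x$ read these batches in order.

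A *profile* $I$ maps pairs to $\{-1,0,\dots,J\}$. Let $I_n(x)$ be the last batch of $x$ that is fully read before episode $n$, or $-1$ if there is none. While $I_n(x)=j$, the pair $x$ is visited at most $2^{j+1}$ times.

There are at most $G=(AB)^H$ history-action pairs. Put $\beta=4\ln(G(J+1)N)$. For a profile $I$, define $U_I$ by backward induction:

- On complete episodes, $U_I=g^2$.
- On other histories, $U_I(h)=\max_aU_I(h,a)$.
- If $(h,a)$ ends at a pair $x$ with $I(x)=-1$, then $U_I(h,a)=1$.
- Otherwise, with $\widehat{\mathbb E}$ the average over $o$ in batch $(x,I(x))$,
$$U_I(h,a)=\min\big\{1,\ \widehat{\mathbb E}\,U_I(h,a,o)+\beta2^{-I(x)}\big\}.$$

Let $\pi_n$ be greedy for $U_{I_n}$. It uses only outcomes that have already been observed.

Let $V$ be the true optimal value function for $g$ on histories. By Lemma 4(a), Markov's inequality and a union bound, with probability at least $1-1/N$ we have
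$$V(h,a)^2\le\widehat{\mathbb E}\,V(h,a,o)^2+\beta2^{-j}$$
for every $(h,a)$ and every batch $j$ of its final pair. On this event, backward induction gives $U_I\ge V^2$ for every $I$. Writing $h_0$ for the initial history, we obtain
$$\sum_n\mathbb E\,U_{I_n}(h_0)^2\ge Tv^4-1.\tag{6}$$

**Step 4: telescoping.** Set $e(x,I)=0$ if $I(x)=-1$. Otherwise set
$$e(x,I)=2^{I(x)}\max_{(h,a)\text{ ending at }x}\Big(\big(\widehat{\mathbb E}\,U_I(h,a,o)\big)^2-\mathbb E_{o\sim\kappa_x}U_I(h,a,o)^2\Big)_+ .$$
For $y\in[0,1]$ and $u\ge0$ we have $\min\{1,y+u\}^2\le y^2+2u$. Hence, in all cases,
$$U_I(h,a)^2\le\mathbb E_{o\sim\kappa_x}U_I(h,a,o)^2+(2\beta+e(x,I))\,2^{-I(x)}.$$

The function $U_{I_n}$ is determined before episode $n$. Telescope the inequality along that episode, sum over $n$, and use the bound on visits. This gives
$$\sum_n\mathbb E\big[U_{I_n}(h_0)^2-g(\tau_n)^4\big]\le4\beta SA(J+2)+2\,\mathbb E\,W(I_1,\dots,I_T),\tag{7}$$
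where, with empty maxima equal to zero,
$$W(I_1,\dots,I_T)=\sum_x\sum_{j=0}^J\ \max_{n:\,I_n(x)=j}e(x,I_n).$$

**Step 5: a union bound over profiles.** Fix a deterministic sequence of profiles. The $(x,j)$ term of $W$ depends only on batch $(x,j)$ and on batches in later layers.

Condition on the later layers. The terms in the current layer are then independent. Each is a maximum of at most $TG$ variables covered by Lemma 4(b), so each satisfies $\mathbb E\,e^{\text{term}/4}\le2TG$. Integrating out the layers from first to last gives
$$\mathbb E\,e^{W/4}\le(2TG)^{SA(J+1)}.$$

The realized sequence is nondecreasing in every coordinate. Such a sequence is specified by the first time, if any, at which each pair reaches each level. There are thus at most $(T+1)^{SA(J+1)}$ candidates. Bound their maximum by a sum of exponentials and apply Jensen's inequality:
$$\mathbb E\,W(I_1,\dots,I_T)\le4SA(J+1)\ln\big(2T(T+1)G\big).$$
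Since $\ln G=H\ln(AB)$, this bound together with (6) and (7) proves (5). ∎

### A.7 Omitted Lemmas

**Lemma 1.** *For $b\ge1$ and $t=\lfloor b/100\rfloor$, there are a subspace $\mathcal C\subseteq\mathbb F_2^b$ and a word $z$ such that (i) any $t$ coordinates of a uniform element of $\mathcal C$, and hence of $z+\mathcal C$, are independent uniform bits, and (ii) every element of $z+\mathcal C$ has Hamming weight at least $b/4$.*

*Proof.* For $b<100$, take $\mathcal C=\{0\}$ and let $z$ be all ones.

Otherwise we use the Gilbert–Varshamov argument with $k=\lfloor b/6\rfloor$. Choose $v_1,\dots,v_b\in\mathbb F_2^k$ in turn, so that none is a sum of fewer than $t$ earlier vectors, counting the empty sum. This is possible because $\sum_{i<t}\binom bi\le2^{0.081b}<2^k$. Any $t$ of the vectors are then linearly independent. So $\mathcal C=\{(\langle u,v_i\rangle)_{i\le b}:u\in\mathbb F_2^k\}$ satisfies (i).

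The balls of radius $b/4$ around codewords cover at most $2^{b/6+0.812b}<2^b$ words. Any uncovered $z$ satisfies (ii). ∎

**Lemma 2 (Two-Choice Filter).** *Let $P_\theta$ be a random distribution on a finite set, with mean $\bar P$. Let $Q$ be a fixed distribution and $\eta=\mathbb E\,\mathsf d^2(P_\theta,Q)$. Let $\phi$ be $Q/\bar P-1$ clipped to $[-\frac12,\frac12]$, with $\phi=0$ where $\bar P=0$. Given $\theta$, draw $X$ and $Y$ independently from $P_\theta$. Output $X$ with probability $\frac12(1+\phi(X)-\phi(Y))$, and otherwise $Y$. Then the output law is within $9\eta$ of $Q$ in total variation.*

*Proof.* Put $\delta=(\sqrt Q-\sqrt{\bar P})^2$. We claim that, pointwise,
$$|\bar P(1+\phi)-Q|\le3\delta,\qquad\bar P\phi^2\le5\delta.\tag{8}$$
Both are clear where $\bar P=0$. Elsewhere let $u=\sqrt{Q/\bar P}$. The left side of the first inequality vanishes unless clipping occurs. The two clipped cases follow from
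$$3(u-1)^2-(u^2-\tfrac32)=2(u-\tfrac32)^2,\qquad(u-1)^2-(\tfrac12-u^2)=2(u-\tfrac12)^2.$$
The second inequality follows from $|\phi|\le(1+\sqrt{3/2})\,|u-1|$.

By convexity, $\sum\delta\le\eta$. By the triangle inequality, $\gamma_\theta=\mathsf d^2(P_\theta,\bar P)$ satisfies $\mathbb E\gamma_\theta\le4\eta$. Let $m_\theta=\sum P_\theta\phi$, and expand it as
$$m_\theta=\sum\bar P\phi+\sum\phi\big(\sqrt{P_\theta}-\sqrt{\bar P}\big)^2+2\sum\phi\sqrt{\bar P}\big(\sqrt{P_\theta}-\sqrt{\bar P}\big).$$
The first sum equals $\sum(\bar P(1+\phi)-Q)$. By (8) and Cauchy–Schwarz,
$$|m_\theta|\le3\eta+\tfrac12\gamma_\theta+2\sqrt{5\eta\gamma_\theta},\qquad\text{so}\qquad\mathbb E|m_\theta|\le14\eta.$$

Given $\theta$, the output law is $P_\theta(1+\phi-m_\theta)$. Its average is $\bar P(1+\phi)-\mathbb E[m_\theta P_\theta]$, whose $\ell_1$ distance from $Q$ is at most $3\eta+14\eta$. ∎

**Lemma 3.** *For tasks $\kappa,\kappa'$ and a policy $\mu$,*
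$$\mathsf d^2(P_\kappa^\mu,P_{\kappa'}^\mu)\le4\,\mathbb E_{P_\kappa^\mu}\sum_{i=0}^{H-1}\mathsf d^2(\kappa_{x_i},\kappa'_{x_i}).$$

*Proof.* Work under $P_\kappa^\mu$. Let $u_i=\sqrt{\kappa'_{x_i}(o_i)/\kappa_{x_i}(o_i)}$ and $\epsilon_i=\mathsf d^2(\kappa_{x_i},\kappa'_{x_i})$. Given the past and $x_i$, we have $\mathbb Eu_i=1-\epsilon_i/2$ and $\mathbb E(u_i-1)^2\le\epsilon_i$.

Let $\psi(y)=(2-y)_+^2$, whose derivative is 2-Lipschitz. For $0\le y\le2$,
$$\mathbb E\psi(yu_i)-\psi(y)\le(2-y)y\epsilon_i+y^2\epsilon_i\le4\epsilon_i.$$
For $y>2$ the same bound holds, because $\psi(yu_i)\le\psi(2u_i)\le4(1-u_i)^2$.

Apply this along the partial products of $Z=\prod_iu_i$. It gives $\mathbb E\psi(Z)-1\le4\,\mathbb E\sum_i\epsilon_i$. Finally $\psi(y)\ge3-2y$, and $2-2\,\mathbb EZ=\mathsf d^2(P_\kappa^\mu,P_{\kappa'}^\mu)$. ∎

**Lemma 4.** *Let $\widehat{\mathbb E}$ denote the average over $k$ independent copies of $Y\in[0,1]$. Then*
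$$\text{(a) }\ \mathbb E\exp\Big(\tfrac k4\big((\mathbb EY)^2-\widehat{\mathbb E}Y^2\big)\Big)\le1,\qquad\text{(b) }\ \mathbb E\exp\Big(\tfrac k4\big((\widehat{\mathbb E}Y)^2-\mathbb EY^2\big)_+\Big)\le2.$$

*Proof.* A centered $Z$ with $|Z|\le1$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\mathrm{Var}Z}$ for $0\le\lambda\le1$.

For (a), the exponent equals $\frac k4(\mathbb EY^2-\widehat{\mathbb E}Y^2)-\frac k4\mathrm{Var}\,Y$. Take $\lambda=\frac14$ and $Z=\mathbb EY^2-Y^2$, and use $\mathrm{Var}(Y^2)\le4\,\mathrm{Var}\,Y$.

For (b), the positive part is at most $D_+$, where $D=2(\widehat{\mathbb E}Y-\mathbb EY)-\mathrm{Var}\,Y$. Taking $\lambda=\frac12$ and $Z=Y-\mathbb EY$ gives $\mathbb Ee^{kD/4}\le1$. The claim follows from $e^{kD_+/4}\le1+e^{kD/4}$. ∎
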